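\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{The Deep Ritz Method for $p$-Dirichlet Problems\\ and the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
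\maketitle

\begin{abstract}
We study how large a neural network must be in order to pass from the right-hand side of a $p$-Dirichlet problem on $(0,1)^d$ to its solution. The networks may evaluate the right-hand side anywhere at unit cost. For $p=2$, polynomial size suffices. For every $p\neq2$ and every finite order of smoothness, we construct right-hand sides of norm at most one for which accuracy $d^{-C}$ requires size $\exp(d^c)$, whatever the depth and the weights. Conversely, size $d^C\exp(C\varepsilon^{-C})$ suffices for accuracy $\varepsilon$, simultaneously for a parametric family of exponents and Lipschitz right-hand sides. Thus, in this model, the best dimension-independent error decay rate of the Deep Ritz Method is algebraic for $p=2$ and logarithmic for all other $p\in(1,\infty)$.
\end{abstract}

\section{Introduction}

Let $\Omega\coloneqq(0,1)^d$, let $p\in(1,\infty)$, and let $f$ be a bounded function with vanishing mean. We consider the Neumann problem
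\begin{equation}\label{eq:pde}
-\operatorname{div}(|\nabla u^*|^{p-2}\nabla u^*)=f\quad\text{in }\Omega\,,\qquad |\nabla u^*|^{p-2}\nabla u^*\cdot n=0\quad\text{on }\partial\Omega\,.
\end{equation}
Its solution $u^*\in W^{1,p}(\Omega)$, normalized to have vanishing mean, minimizes the $p$-Dirichlet energy
\[
E(v)\coloneqq\frac1p\int_\Omega|\nabla v|^p\dd x-\int_\Omega f\,v\dd x\,.
\]
The Deep Ritz Method \cite{EY18} minimizes $E$ over a class of neural networks. Kaltenbach and Zeinhofer \cite{KZ22} bounded its error by the optimization error plus the best approximation error in the natural distance. Assuming $u^*\in W^{k,p}(\Omega)$, they obtained rates proportional to $(k-1)/d$, and they proposed smoothness as a reason for the method to perform well in high dimensions. We ask what can be guaranteed for large $d$ from assumptions on the data alone.

\paragraph{Neural Networks in High Dimensions}
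A class of smooth functions of $d$ variables is too large to be approximated by small networks. Theorems on overcoming the curse of dimensionality are therefore relative: if the data are represented by small networks, then so is the solution. Their proofs assemble polynomially many copies of the data network, cf.\ \cite{JSW21,HJKN20,GH22}. To isolate the cost of solving the equation, we let a network evaluate $f$ exactly, at any point it has computed, for the price of one neuron. Its architecture and weights may depend on $f$ in an arbitrary way.

\paragraph{Parametric Problems}
As in \cite{KZ22}, the exponent and the right-hand side may depend on a parameter $\p\in\Ps$. One network with input $(\p,x)$ is then used for the whole family. Our upper bounds cover this setting. Our lower bound already holds for a single problem.

\subsection{Main Contribution and Related Work}

Let $n_p(d,\varepsilon)$ be the least size that suffices to reach squared natural distance $\varepsilon$ from $u^*$ for every $f$ with $|f|,|\nabla f|\le1$. We prove that $n_2(d,\varepsilon)\le C(d/\varepsilon)^C$, whereas for every $p\neq2$ and large $d$,
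\begin{equation}\label{eq:main}
n_p(d,d^{-C})\ge\exp(d^c)\qquad\text{and}\qquad n_p(d,\varepsilon)\le d^C\exp(C\varepsilon^{-C})\,.
\end{equation}
These estimates have the following consequences:
\begin{enumerate}[noitemsep,font=\bfseries]
\item Problem \eqref{eq:pde} admits polynomial bounds if and only if $p=2$. For all other exponents, the Deep Ritz Method suffers from the curse of dimensionality even with exact quadrature and exact optimization.
\item No finite order of smoothness of the data removes the obstruction, cf.\ Theorem~\ref{thm:lower}.
\item There is nevertheless a rate whose exponent depends neither on the spatial nor on the parametric dimension, and which needs no assumption on $u^*$, cf.\ Theorem~\ref{thm:upper}. It is a power of the logarithm of the size, and this form cannot be improved.
\end{enumerate}

Polynomial bounds are known for many equations that are linear in the second derivatives, cf.\ \cite{JSW21,HJKN20,GH22,MS26}. Our bound for $p=2$ is of this known type and is included for comparison. The closest result for nonlinear variational problems is that of Marwah, Lipton, Lu and Risteski \cite{MLLR23}. For smooth, uniformly convex Lagrangians that respect Barron norms, they obtain sizes that are polynomial in $d$ at fixed accuracy. The $p$-Dirichlet density does not satisfy their assumptions. Convergence and error estimates for neural solvers of $p$-Laplace problems are given in \cite{DMZ21,KZ22,HLWXZ26,CKK26}. We are not aware of an earlier result giving either estimate in \eqref{eq:main}.

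The lower bound rests on Markov chains that forget a certain variable quickly, although changing this variable is expensive in the $p$-energy. Several known techniques then carry this property to \eqref{eq:pde}. Random graphs that look like forests to an observer go back to \cite{GR02}. Hidden levels obscured by misleading edges were used for matchings in \cite{BRR23}, and the loss of information along trees is the subject of \cite{EKPS00}. We also use bit-fixing paths \cite{Val82}, Patarin's comparison of transcript probabilities \cite{Pat08}, the network approximation of high-contrast media \cite{BK01}, the counting of sign patterns \cite{War68,GJ95}, and a moment argument in the spirit of \cite{IK10}. The upper bound uses a nonlocal energy of the type in \cite{BBM01} and a monotone iteration similar to that in \cite{dTL21}.

\section{Preliminaries}

\subsection{Notation}

We write $q\coloneqq p/(p-1)$. The symbol $\|\cdot\|_p$ denotes the $L^p$-norm of a function on $\Omega$ or of a random variable, and $\clip_B$ is the projection onto $[-B,B]$. The constants $c,C>0$ may change from line to line. They depend only on $p$, or on its range, and on the order of smoothness $r$ below. In particular, they never depend on $d$. We use the Poincar\'e inequality
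\begin{equation}\label{eq:poincare}
\Big\|v-\int_\Omega v\dd x\Big\|_p\le C\,\|\nabla v\|_p\,.
\end{equation}
It follows from Pisier's inequality of the same form for the Gaussian measure \cite{Pis86}, by composing each coordinate with the Gaussian distribution function.

\subsection{The natural distance}

Let $\phi(a)\coloneqq\frac1p|a|^p$, $F(a)\coloneqq|a|^{\frac{p-2}2}a$ and $\rho_F^2(v,w)\coloneqq\|F(\nabla v)-F(\nabla w)\|_2^2$. By the point-wise estimates in \cite[Sections 3 and 4]{KZ22},
\begin{equation}\label{eq:bregman}
\phi_a(\xi)\coloneqq\phi(a+\xi)-\phi(a)-D\phi(a)\cdot\xi\sim(|a|+|\xi|)^{p-2}|\xi|^2\sim|F(a+\xi)-F(a)|^2\,.
\end{equation}
Here $\sim$ denotes two-sided bounds with constants that are locally uniform in $p$. They do not depend on $d$, since $a$ and $\xi$ lie in a plane. If $|f|\le1$, then testing \eqref{eq:pde} with $u^*$ and using \eqref{eq:poincare} gives $\|u^*\|_p+\|\nabla u^*\|_p\le C$. Hence \eqref{eq:bregman}, combined with H\"older's inequality if $p<2$, yields
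\begin{equation}\label{eq:natural}
E(v)-E(u^*)\sim\rho_F^2(v,u^*)\ge c\min\big\{\|\nabla(v-u^*)\|_p^2,\|\nabla(v-u^*)\|_p^p\big\}\,.
\end{equation}

\subsection{Neural networks}

\begin{definition}[Network with Data Access]\label{def:net}
A \emph{network with access to $f$} of \emph{size} $n$ is a sequence of $n$ gates, the last of which is the output. Each gate applies one of the operations
\[
ay_1+a'y_2+a''\,,\qquad\max\{y_1,0\}\,,\qquad y_1y_2\,,\qquad f(y_1,\dots,y_d)
\]
to inputs or to values of earlier gates. The weights $a,a',a''\in\R$ are arbitrary. The argument of $f$ is first projected onto $\overline\Omega$. For parametric problems, $\p$ is an additional input and the last operation is $f(\p,y_1,\dots,y_d)$.
\end{definition}

Every $\operatorname{ReLU}$- or $\operatorname{ReLU}^2$-network with $n$ parameters is of this form, with size $\mathcal O(n)$. We need the following form of Warren's theorem \cite{War68,PR93}.

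\begin{proposition}[Sign Patterns]\label{prop:warren}
A list of $s$ polynomials of degree at most $k\ge1$ in $n$ real variables takes at most $(Csk)^n$ different sign vectors in $\{-1,0,1\}^s$.
\end{proposition}

\section{The Curse of Dimensionality for $p\neq2$}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $p\in(1,\infty)\setminus\{2\}$ and $r\in\mathbb N$. Then there exist $c,C>0$ such that for every sufficiently large $d$, there is $f\in C^r_c(\Omega)$ with
\[
\int_\Omega f\dd x=0\,,\qquad\sum_{|\alpha|\le r}\|\partial^\alpha f\|_\infty\le1\,,
\]
for which every network $v$ with access to $f$ of size at most $\exp(d^c)$ satisfies
\[
\inf_{a\in\R}\|v-u^*-a\|_1\ge d^{-C}\qquad\text{and}\qquad\rho_F^2(v,u^*)\ge d^{-C}\,.
\]
\end{theorem}

The proof passes from a Markov chain to a weighted graph, and from the graph to a right-hand side. Throughout this section, $p\ne2$ is fixed and $M$ is a large integer. Several parameters are chosen as powers of $M$. The exponent of each may depend on the earlier choices, but not on $M$.

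\subsection{Markov chains with a hidden variable}

Let $P$ be a symmetric stochastic matrix on a finite set $\St$, and let $g\colon\St\to\R$. We write $(s,s')$ for a random pair in which $s$ is uniform and $s'$ has law $P(s,\cdot)$.

An \emph{exploration} starts from a root with a uniform state $s_0$. The explorer repeatedly selects an existing vertex and attaches a child to it. The state of the child is obtained from that of its parent by an independent step of $P$. The explorer sees only the value of $g$ at each vertex and may use private randomness.

\begin{proposition}[Hidden Variable]\label{prop:chain}
There is $c_0=c_0(p)\in(0,1)$ such that for large $M$ there exist $(\St,P)$ with $|\St|\le2^{M^2}$, a number $\kappa\in[M^{-C},1]$, functions $g,H\colon\St\to[-1,1]$ and $\vartheta\colon\St\to[-M^C,M^C]$, and an antisymmetric function $J\colon\St^2\to[-M^C,M^C]$ with the following properties:
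\begin{itemize}[noitemsep,font=\upshape\bfseries]
\item[(i)] $\EE[g(s)\vartheta(s)]=1$ and $\|\vartheta(s)-\vartheta(s')\|_p\le M^{-c_0}\kappa$.
\item[(ii)] $\EE[J(s,s')\mid s]=g(s)-H(s)$ and $\|J(s,s')\|_q\le\kappa^{-1}$.
\item[(iii)] Every output $O\in[-1,1]$ of an exploration with at most $Q$ vertices satisfies
\[
|\EE[H(s_0)\,O]|\le Q\exp(-M^{c_0})\,.
\]
\end{itemize}
\end{proposition}

Properties (i) and (ii) will force the solution with source $g$ to correlate with $H$. Property (iii) will prevent a small network from doing so.

\begin{proof}
\textbf{ad $p\in(1,2)$.} Let $\St\coloneqq\mathbb Z_{8M}\times\{\pm1\}$ and $\beta\coloneqq M^{-(p+2)/2}$. With probability $\beta$, the chain \emph{jumps} to a uniform state. Otherwise, it \emph{steps} from $(j,a)$ to $(j\pm1,a)$ with a fair sign. Set
\[
g\coloneqq a\one_{[0,M)}(j)\,,\qquad H\coloneqq a\one_{[4M,5M)}(j)\,,\qquad\vartheta\coloneqq8a\,,\qquad\kappa\coloneqq(4M)^{-1}\,.
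\]
Then $\EE[g\vartheta]=1$ and $\|\vartheta(s)-\vartheta(s')\|_p\le16\beta^{1/p}=64M^{-(2-p)/(2p)}\kappa$, which gives (i).

Let $\Phi(j)\coloneqq\sum_{i=0}^j(\one_{[0,M)}-\one_{[4M,5M)})(i)\in[0,M]$. Assign the value $2a\Phi(j)/(1-\beta)$ to the step from $j$ to $j+1$, its negative to the reverse step, and $0$ to a jump. The conditional expectation of this value given $(s,s')$ is a function $J$ as in (ii).

For (iii), we may assume that the root lies in $\{4M\le j<5M\}$, since $H(s_0)=0$ otherwise. Call a jump \emph{quiet} if it lands in $\{2M\le j<7M\}$, and \emph{loud} otherwise. Call a vertex quiet if the path from the root to it has no jump or if its last jump is quiet. Consider the modified experiment in which all quiet vertices report $0$. Its output is independent of the sign $a$ of the root, and hence uncorrelated with $H(s_0)$.

In the modified experiment, condition on the explorer's randomness, on all moves out of non-quiet vertices, and on the locations and destinations of all loud jumps. This determines the tree and all reports. The moves between quiet vertices remain independent, and each is a quiet jump with probability at least $\beta/2$ and a fair step otherwise. A quiet vertex with $g\ne0$ has moved a distance of at least $M$ since the last jump or the root. So, for any $T$, either its last $T$ moves are all steps, or one of the partial sums of its last $T$ signs has modulus at least $M$. For $T\coloneqq\lceil M\beta^{-1/2}\rceil$, the maximal form of Hoeffding's inequality bounds the probability by
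\[
e^{-\beta T/2}+2e^{-M^2/(2T)}\le3\exp\big(-\tfrac14M^{(2-p)/4}\big)\,.
\]
The two experiments coincide unless such a vertex occurs. A union bound gives (iii).

\medskip
\textbf{ad $p\in(2,\infty)$.} Let $L\coloneqq\lfloor M^{(p-2)/(12p)}\rfloor$ and $\beta\coloneqq M^{-(p+2)/4}$. A state consists of $L+1$ \emph{particles} $s^0,\dots,s^L\in\{\pm1\}^M$. In one move, a uniform index $\iota\in\{0,\dots,L-1\}$ is drawn and a coin with success probability $\beta$ is tossed. On success, the particles $\iota$ and $\iota+1$ are swapped. Afterwards, every bit of every particle is independently resampled with probability $1/M$. The resampling operator $\mathsf N$ is symmetric and positive semi-definite, and it commutes with the swaps. Hence $P$ is symmetric. Set $g_i\coloneqq\clip_1(M^{-1/2}\sum_ks^i_k)$ and
\[
g\coloneqq\tfrac12(g_0+\mathsf Ng_0)\,,\qquad H\coloneqq\tfrac12(g_L+\mathsf Ng_L)\,,\qquad\vartheta\coloneqq\frac{\sum_{i=0}^Lg_i}{\EE[gg_0]}\,,\qquad\kappa\coloneqq\frac{\beta^{1/p}}{2L}\,.
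\]
The $g_i$ are independent and centered, and $\EE[gg_0]\ge\frac12\EE[g_0^2]\ge c$. Thus $\EE[g\vartheta]=1$. Swaps do not change $\vartheta$, and the number of resampled bits in a particle has bounded moments. Therefore
\[
\|\vartheta(s)-\vartheta(s')\|_p\le CLM^{-1/2}\le CM^{-(p-2)/(12p)}\kappa\,,
\]
which gives (i). For (ii), let $J$ be the conditional expectation, given $(s,s')$, of
\[
\frac L{2\beta}\,\one_{\{\text{swap}\}}\,\big(g_\iota(s)-g_{\iota+1}(s)-g_\iota(s')+g_{\iota+1}(s')\big)\,.
\]
It is antisymmetric, $\|J\|_q\le2L\beta^{-1/p}$, and $\EE[J\mid s]=\sum_{i<L}\frac12(\mathrm{id}+\mathsf N)(g_i-g_{i+1})=g-H$.

For (iii), we show the explorer all indices $\iota$ and the particle $0$ of each vertex. The remaining randomness is exposed only when it is needed. A \emph{trace} from $(v,i)$ runs from the vertex $v$ towards the root. On each edge it exposes the resampling at position $i$ and, if $i\in\{\iota,\iota+1\}$, also the coin. It stops when all $M$ bits have been resampled along its way, when it meets a successful coin, or when it reaches the root. In the last case, it exposes the root particle $i$. Each new vertex $v$ starts a trace from $(v,0)$. Each newly exposed successful coin starts traces from $(w,\iota)$ and $(w,\iota+1)$, where $w$ is the parent end of its edge. Once all traces have stopped, induction on the depth shows that the particle at the starting point of every trace is determined by the exposed variables.

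Every resampling pattern that a trace exposes for the first time is independent of the past. So the expected number of such patterns is at most the expected maximum of $M$ geometric variables with mean $M$, which is at most $CM\log M$. New coins are exposed only together with new patterns. Hence a trace finds, in conditional expectation, at most $C\beta M\log M\le\frac16$ new successful coins.

Give a trace at position $i$ the weight $2^i$. The traces that it starts then have expected total weight at most $\frac16\cdot3\cdot2^i=\frac12\cdot2^i$. The expected weight of all traces is therefore at most $2Q$, and the root particle $L$ is exposed with probability at most $2Q\,2^{-L}$. If it is not exposed, then $H(s_0)$ has conditional mean zero. This gives (iii).
\end{proof}

\subsection{Random weighted hypercubes}

Choose $N\in[M^3,2M^3]$ such that $N+1$ is a power of two. The parameters $D\le K\le R$ are large powers of $M$, chosen in this order in Lemma~\ref{lem:graph}, with $K$ rounded to a power of two. We write the vertices of a hypercube $\{0,1\}^m$ as
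\[
(b,h,t,\nu,x)\,,\qquad b,x\in\{0,1\}^N\,,\quad h\in\{0,1\}\,,\quad t\in\mathbb Z_{N+1}\,,\quad\nu\in\{0,1\}^{\log_2K}\,.
\]
Thus $m\le3N$ for large $M$. The \emph{clock} $t$ is written in a cyclic Gray code, so that consecutive values differ in one bit. We call $b$ the \emph{copy}, $\nu$ the \emph{color} and $x$ the \emph{name}.

Independently in each copy $b$, we draw independent uniform states $s_{b,x}\in\St$. Given these states, we draw for each $(x,y,\nu)$ an independent Poisson number of \emph{wires} with mean
\[
\mu\,W(s_{b,x},s_{b,y})\,,\qquad\text{where }W\coloneqq|\St|\,P\quad\text{and}\quad\mu\coloneqq DK^{-1}2^{-N}\,.
\]
Such a wire is a path from $(b,0,0,\nu,x)$ to $(b,0,0,\nu,y)$. For $t=1,\dots,N$, it advances the clock to $t$ and then sets the $t$-th bit of the name to $y_t$. Finally, it advances the clock to $0$. Its length lies between $N+1$ and $2N+1$. A wire is \emph{isolated} if it shares no vertex with $t\neq0$ with another wire.

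The \emph{node} $(b,x)$ is the subcube $\{(b,0,0,\cdot,x)\}$, and the \emph{hub} $b$ is the subcube $\{(b,1,0,\cdot,\cdot)\}$. Edges between a node and a hub are called \emph{ground edges}. With $\tau\coloneqq(M^{-c_0}\kappa)^p$ and $\omega\coloneqq\tau\|\vartheta\|_\infty^{-p}$, we define the conductances
\[
c_e\coloneqq\begin{cases}N^{p-1}/D&\text{if $e$ lies on a wire}\,,\\ \omega/K&\text{if $e$ is a ground edge}\,,\\ R&\text{if $e$ lies within a node or a hub}\,,\\0&\text{otherwise}\,.\end{cases}
\]
We abbreviate $\langle a_e\rangle\coloneqq4^{-N}\sum_{e:\,c_e>0}a_e$. For $w\colon\{0,1\}^m\to\R$, let $\delta_ew$ be its difference along $e$, and let $w_h(b,x)$ be the mean of $w(b,h,0,\cdot,x)$ over the colors. We set
\[
V_g(w)\coloneqq4^{-N}\sum_{b,x}g(s_{b,x})\big(w_0(b,x)-w_1(b,x)\big)\,,
\]
and we define $V_H$ in the same way.

\begin{lemma}[Potential and Flow]\label{lem:graph}
For suitable $D,K,R\le M^C$, the following statements both hold with probability at least $\frac12$:
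\begin{itemize}[noitemsep,font=\upshape\bfseries]
\item[(i)] There is $w^\flat$ with $|w^\flat|\le M^C$, $V_g(w^\flat)\ge\frac12$ and $\langle c_e|\delta_ew^\flat|^p\rangle\le C\tau$.
\item[(ii)] There are $I_e\ge0$ with $\langle c_e^{1-q}I_e^q\rangle\le C\kappa^{-q}$ and $\langle I_e^2\rangle\le M^C$ such that
\[
|V_g(w)-V_H(w)|\le\langle I_e|\delta_ew|\rangle\qquad\text{for every }w\,.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider the sets of at least $2^{N/2}$ names that are obtained by fixing a prefix or a suffix. We have $|\St|=2^{o(N)}$. So, by Hoeffding's inequality and a union bound, with probability $1-o(1)$ every state has frequency $(1\pm2^{-N/8})/|\St|$ in every such set and in every copy. We condition on states with this property.

The wires of a given copy and color that carry the name $z$ after setting bit $t$ are those in the rectangle
\begin{equation}\label{eq:rect}
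\mathcal R_{t,z}\coloneqq\{(x,y)\mid(y_1,\dots,y_t,x_{t+1},\dots,x_N)=z\}\,.
\end{equation}
It has $2^N$ elements, and one of its two sides has at least $2^{N/2}$ elements. Since $P$ is doubly stochastic, the expected number of these wires is at most $2D/K$. Consequently, any given wire fails to be isolated with probability at most $8ND/K$. The number of wires with an end in a given node is Poisson with mean at most $4D$.

\textbf{ad (i).} Let $w^\flat$ equal $\vartheta(s_{b,x})$ on the node $(b,x)$, interpolate linearly along isolated wires, and vanish elsewhere. Then $V_g(w^\flat)\ge\frac12$. The ground edges contribute at most $\tau$ to the energy. By Proposition~\ref{prop:chain}~(i), the isolated wires contribute at most $C\,\EE|\vartheta(s)-\vartheta(s')|^p\le C\tau$ in expectation. The other wires contribute at most $CN^{p+1}\|\vartheta\|_\infty^pD/K$ in expectation, which is at most $\tau$ for large $K$.

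\textbf{ad (ii).} Define
\[
j(b,x)\coloneqq\frac1{2D}\sum J(s_{b,x},s_{b,y})\,,\qquad\epsilon(b,x)\coloneqq(g-H)(s_{b,x})-j(b,x)\,,
\]
where the sum runs over the isolated wires with one end named $x$, and $y$ names the other end. By antisymmetry, $\sum_xj(b,x)=0$.

If the sum ran over all wires, then by Proposition~\ref{prop:chain}~(ii) the mean of $\epsilon(b,x)$ would be $\mathcal O(\|J\|_\infty2^{-N/8})$. By Rosenthal's inequality, its fluctuation would be at most $C\|J\|_\infty D^{-1/2}$ in $L^q$. A non-isolated wire ends in the node with probability at most $CND^2/K$. By the Cauchy--Schwarz inequality, it follows that
\[
\|\epsilon(b,x)\|_q\le C\|J\|_\infty\big(2^{-N/8}+D^{-1/2}+(ND^2/K)^{1/(2q)}\big)\,.
\]
We choose $D$, and then $K$, so large that $\omega^{1-q}\,\EE|\epsilon(b,x)|^q\le1$. Now write
\[
V_g(w)-V_H(w)=4^{-N}\sum_{b,x}\big(\epsilon\,(w_0-w_1)+j\,w_0-j\,w_1\big)(b,x)\,.
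\]

The first term is bounded by assigning $I_e\coloneqq|\epsilon(b,x)|/K$ to the ground edges. Their expected contribution to $\langle c_e^{1-q}I_e^q\rangle$ is at most $1$.

The second term equals $4^{-N}\sum\frac1{2D}J(s_{b,x},s_{b,y})(w_0(b,x)-w_0(b,y))$, summed over the isolated wires. Each difference is bounded by the sum of $|\delta_ew|$ over the wire and over the edges within its two nodes. Isolated wires are edge-disjoint, so their edges receive $I_e\coloneqq|J|/(2D)$. The expected contribution of these edges is at most
\[
CD\cdot N\cdot\frac{D^{q-1}}N\cdot D^{-q}\,\EE|J|^q\le C\kappa^{-q}\,.
\]
An edge within a node receives the sum of $|J|/(2D)$ over the isolated wires ending there.

For the third term, let $j_i$ be the average of $j(b,\cdot)$ over the bits $x_{i+1},\dots,x_N$. Then $j=\sum_{i=1}^N(j_i-j_{i-1})$, and the $i$-th summand changes sign when $x_i$ is flipped. So the third term is bounded by assigning $I_e\coloneqq|j_i-j_{i-1}|/K$ to the hub edges in direction $x_i$.

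All $I_e$ have second and $q$-th moments bounded by $M^C$, independently of $R$. For large $R$, the edges within nodes and hubs therefore contribute at most $1$ in expectation. Markov's inequality, applied with the factor $10$ to each of the three sums in the statement, completes the proof.
\end{proof}

A \emph{probe} of the copy $b$ returns either one value $g(s_{b,x})$, or the list of all wires of one color in one rectangle \eqref{eq:rect}, where $0\le t\le N$. Each conductance $c_e$ is determined by at most two probes. We set $Q\coloneqq\lfloor\exp(M^{c_0}/4)\rfloor$.

\begin{lemma}[Probing One Copy]\label{lem:probe}
Fix a copy and a name $x_0$. Every adaptive procedure with at most $Q$ probes of this copy and with output $O\in[-1,1]$ satisfies $|\EE[H(s_{x_0})\,O]|\le C/Q$.
\end{lemma}

\begin{proof}
We may assume that the procedure is deterministic. A name is \emph{met} if it is $x_0$, if its value of $g$ has been probed, or if it is an end of a wire that has been found. For a new wire found in $\mathcal R_{t,z}$, its \emph{long end} is the one on the larger side of the rectangle. The other is its \emph{short end}.

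\textbf{Step I.} We first consider an ideal experiment, in which the numbers of wires are independent Poisson variables with the constant mean $\mu$. States are assigned when names are first met, and new wires are processed one at a time, short end first. A long end receives its state from that of the short end by one step of $P$. Every other name receives a uniform state. The experiment \emph{fails}, with output $0$, if a long end has been met before or if more than $Q^2$ wires are found.

Each probe finds at most $D/K\le1$ new wires in expectation, and at most $2^{-N/2}$ with a prescribed long end. Hence the probability of failure is at most $Q^{-1}+CQ^32^{-N/2}\le C/Q$. Up to failure, the wires form a forest that grows by adding roots and leaves. The component of $x_0$ is an exploration in which everything else acts as private randomness. By Proposition~\ref{prop:chain}~(iii), the ideal correlation has modulus at most $(Q^2+1)\exp(-M^{c_0})\le C/Q$.

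\textbf{Step II.} Fix an outcome without failure. It consists of the wires found and of the states on the set $\mathcal X$ of met names, where $|\mathcal X|\le4Q^2$. Let $\mathcal U$ be the set of all probed triples $(x,y,\nu)$. The ideal probability of the outcome is
\[
e^{-\mu|\mathcal U|}\,|\St|^{-|\mathcal X|}\prod_{\text{wires found}}\mu\,W(s_x,s_y)\,.
\]
Its true probability is given by the same expression with the first factor replaced by
\[
\EE\Big[\exp\Big(-\mu\sum_{\mathcal U}W(s_x,s_y)\Big)\,\Big|\,(s_x)_{x\in\mathcal X}\Big]\,.
\]
Here $W(s_x,s_y)\le|\St|$ has conditional mean $1$ unless $x=y$ or $x,y\in\mathcal X$. There are at most $Q+K|\mathcal X|^2$ such exceptional triples. By Jensen's inequality, the ratio of the true to the ideal probability is at least $\exp(-CD|\St|Q^42^{-N})\ge1-1/Q$. So the two experiments have total variation distance at most $C/Q$.
\end{proof}

\subsection{From graphs to $p$-Dirichlet problems}

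Given a large $d$, let $M$ be maximal with $6M^3+2\le d$, so that $m+2\le d\le CM^3$. We identify $\Omega$ with $(-\frac12,\frac32)^m\times(0,1)^{d-m}$ and denote the new coordinates by $X$. This changes the lengths of gradients by a factor of at most $2$. Norms and integrals over $\Omega$ always refer to the measure of total mass one, while integrals written with $\mathrm dX$ are not normalized.

Let $\gamma\coloneqq1/(8m)$. For a vertex $v$ and an edge $e=\{v,v'\}$ in direction $i$, we define the \emph{core}, the \emph{inner core} and the \emph{bridge}:
\begin{gather*}
\mathsf C_v\coloneqq\{|X_k-v_k|\le\tfrac12-\gamma\text{ for }k\le m\}\,,\qquad\mathsf C_v'\coloneqq\{|X_k-v_k|\le\tfrac12-2\gamma\text{ for }k\le m\}\,,\\
\mathsf B_e\coloneqq\{|X_i-\tfrac12|\le\gamma\,,\ |X_k-v_k|\le\tfrac12-\gamma\text{ for }i\neq k\le m\}\,.
\end{gather*}
Cores and bridges have disjoint interiors, and $\mathsf C_v'$ has volume at least $\frac12$. Let $\mathsf Z_e$ be the convex hull of $\mathsf C_v'\cup\mathsf C_{v'}'$. For $w\in W^{1,p}(\Omega)$, let $\bar w(v)$ be its mean over $\mathsf C_v'$. Translating $\mathsf C_v'$ to $\mathsf C_{v'}'$ shows that, up to sign,
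\begin{equation}\label{eq:translate}
\delta_e\bar w=\int_{\mathsf Z_e}\varpi(X_i)\,\partial_iw\dd X
\end{equation}
with a fixed piecewise affine function $0\le\varpi\le2$. In particular, $V_g(\bar w)=\int_\Omega G\cdot\nabla w$ for a piecewise affine field $G$ with $|G|\le M^C$.

Put $k_e\coloneqq\Gamma\,2^m4^{-N}c_e$, where $\Gamma$ is a deterministic power of $M$. We define a set $A\subseteq\Omega$, using only the edges with $c_e>0$:
\begin{itemize}[noitemsep]
\item If $p>2$, let $\Gamma$ be so large that $a_e\coloneqq k_e^{-1/(p-1)}\le\gamma$. The set $A$ is the union of all cores and of all sets $\mathsf Z_e\cap\{|X_i-\frac12|\ge a_e\}$.
\item If $p<2$, let $\Gamma$ be so small that $a_e\coloneqq k_e\gamma^{p-1}\le(\gamma/m)^q$. The set $\Omega\setminus A$ is the union of all cores and of all \emph{channels} $\mathsf B_e\cap\{X_{m+1}<a_e\}$.
\end{itemize}
The set $A$ will act as a rigid inclusion if $p>2$, and as a void if $p<2$.

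\begin{lemma}[Embedding]\label{lem:embed}
For suitable $\Gamma\in[M^{-C},M^C]$, the following statements hold on the event of Lemma~\ref{lem:graph}:
\begin{itemize}[noitemsep,font=\upshape\bfseries]
\item[(i)] There is a Lipschitz function $w^\sharp$ with $V_g(\bar w^\sharp)\ge\frac12$, $|\nabla w^\sharp|\le M^C$ and $\|\nabla w^\sharp\|_{L^p(\Omega\setminus A)}^p\le C\Gamma\tau$. If $p>2$, then $\nabla w^\sharp=0$ a.e.\ in $A$.
\item[(ii)] For every $w\in W^{1,p}(\Omega)$,
\[
|V_g(\bar w)-V_H(\bar w)|\le C\kappa^{-1}\Gamma^{-1/p}\|\nabla w\|_{L^p(\Omega\setminus A)}+M^C\|\nabla w\|_{L^2(A)}\,,
\]
where the last term is absent if $p<2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w^0$ be the multilinear interpolant of $w^\flat$, evaluated at the point with coordinates $\frac12+\frac12\clip_1((X_k-\frac12)/\gamma)$, $k\le m$. It equals $w^\flat(v)$ on $\mathsf C_v$, it is an affine function of $t\coloneqq X_i-\frac12$ on $\mathsf B_e$, and $|\nabla w^0|\le M^C$ independently of $\Gamma$.

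\textbf{ad $p\in(2,\infty)$.} For $X\in\mathsf B_e$, let $\varrho(X)\in[0,\gamma]$ be its distance to $\mathsf Z_e$ in the maximum norm. On each bridge with $c_e>0$, replace the profile $t/\gamma$ of $w^0$ by $\clip_1(t/\min\{\gamma,a_e+\varrho\})$. This does not change the values where $|t|=\gamma$ or $\varrho=\gamma$, so the result $w^\sharp$ is Lipschitz. Its gradient vanishes in $A$, and
\[
\int_{\mathsf B_e}|\nabla w^\sharp|^p\dd X\le Ca_e^{1-p}|\delta_ew^\flat|^p=Ck_e|\delta_ew^\flat|^p\,.
\]
Thus $\|\nabla w^\sharp\|_p^p\le C\Gamma\tau+\|\nabla w^0\|_\infty^p$, which gives (i) for large $\Gamma$.

The gap $\mathsf Z_e\setminus A$ has volume at most $2a_e$, and $a_e^{1/q}=k_e^{-1/p}$. Hence \eqref{eq:translate} implies
\[
|\delta_e\bar w|\le Ck_e^{-1/p}\Big(\int_{\mathsf Z_e\setminus A}|\nabla w|^p\dd X\Big)^{1/p}+C\Big(\int_{\mathsf Z_e\cap A}|\nabla w|^2\dd X\Big)^{1/2}\,.
\]
The gaps are disjoint, and each point lies in at most $m$ of the sets $\mathsf Z_e$. Since $q/p=q-1$, Lemma~\ref{lem:graph}~(ii) and H\"older's inequality give (ii).

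\textbf{ad $p\in(1,2)$.} Take $w^\sharp\coloneqq w^0$. Its energy in the channel of $e$ is at most $Ca_e\gamma^{1-p}|\delta_ew^\flat|^p=Ck_e|\delta_ew^\flat|^p$, which gives (i).

Let $h(t)$ equal $a_e$ for $|t|\le\gamma$, equal $1$ for $|t|\ge2\gamma$, and be affine in between. The substitution $X_{m+1}\mapsto h(t)X_{m+1}$ maps $\mathsf Z_e$ into the union of the channel and the two cores, and it fixes both inner cores. We apply \eqref{eq:translate} to $w$ composed with this map and obtain
\[
|\delta_e\bar w|\le C\int_{\mathsf Z_e\cap\{X_{m+1}<h\}}\frac{1+|h'|}h\,|\nabla w|\dd X\,.
\]
The $q$-th power of the weight has integral at most $2\gamma a_e^{1-q}=2k_e^{1-q}$ over the channel. Since $q>2$, its integral over the cores is at most $C\gamma^{1-q}a_e^{2-q}+2\le Cm^{-q}k_e^{1-q}$. Therefore
\[
|\delta_e\bar w|^p\le\frac C{k_e}\Big(\int_{\mathsf B_e\setminus A}|\nabla w|^p\dd X+\frac1m\int_{\mathsf C_v\cup\mathsf C_{v'}}|\nabla w|^p\dd X\Big)\,.
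\]
Each core belongs to at most $m$ edges, so (ii) follows as before.
\end{proof}

It remains to create the inclusion or the void through the right-hand side alone. To this end, we force the solution to oscillate in $A$ with small amplitude and large slope. By \eqref{eq:bregman}, this makes $A$ stiff if $p>2$ and soft if $p<2$.

\begin{proposition}[Right-Hand Side]\label{prop:rhs}
To every realization of the states and wires one can assign $f\in C_c^r(\Omega)$, with vanishing mean and $\sum_{|\alpha|\le r}\|\partial^\alpha f\|_\infty\le1$, such that the following statements hold:
\begin{itemize}[noitemsep,font=\upshape\bfseries]
\item[(i)] A deterministic family of at most $M^C$ coordinate hyperplanes divides $\Omega$ into boxes. On each box, $f$ is one of at most $2|\St|$ fixed polynomials of degree at most $Cd$, and three probes determine which one.
\item[(ii)] On the event of Lemma~\ref{lem:graph}, it holds that $V_H(\bar u^*)\ge M^{-C}$.
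\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step I.} Let $\Lambda$ be a large power of $M$, and let $T$ be a triangle wave with slopes $\pm1$ and $T(0)=0$. Its period is chosen later and does not affect the bounds in this step. Set
\[
\Xi\coloneqq\Lambda\one_AT'(X_{m+2})\,\mathrm e_{m+2}\,,\qquad\mathcal B(w)\coloneqq\int_\Omega\phi_\Xi(\nabla w)\ge0\,,\qquad\lambda\coloneqq\kappa\,\Gamma^{1/p}\,.
\]
Outside $A$, we have $\phi_\Xi=\phi$. In $A$, \eqref{eq:bregman} gives $\phi_\Xi(\xi)\ge c\Lambda^{p-2}|\xi|^2$ if $p>2$, and $\phi_\Xi(\xi)\le C\Lambda^{p-2}|\xi|^2$ if $p<2$. Let $w^\circ\coloneqq M^{c_0}\lambda^{-1}w^\sharp$. For large $\Lambda$, Lemma~\ref{lem:embed} yields, on the event of Lemma~\ref{lem:graph},
\begin{gather}
\lambda V_g(\bar w^\circ)\ge\tfrac12M^{c_0}\,,\qquad\mathcal B(w^\circ)\le C\,,\label{eq:test}\\
\lambda|V_g(\bar w)-V_H(\bar w)|\le C\mathcal B(w)^{1/p}+\mathcal B(w)^{1/2}\qquad\text{for all }w\in W^{1,p}(\Omega)\,.\label{eq:flow}
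\end{gather}

\textbf{Step II.} Let $\zeta$ be a small power of $M$. For all realizations, $\one_A$ and $G$ are affine between the same $M^C$ coordinate hyperplanes. By a \emph{cut-off} for such a family, we mean a product of univariate, $[0,1]$-valued, piecewise polynomial $C^{r+1}$-functions that vanishes near the hyperplanes. It can be chosen equal to $1$ outside a set whose measure is any prescribed power of $M^{-1}$, with derivatives up to order $r+1$ bounded by $M^C$.

We first choose a cut-off $\chi_0$ in the variables $X_1,\dots,X_{m+1}$, and then the period of $T$ as a small power of $M$, such that $u_0\coloneqq\Lambda\chi_0\one_AT(X_{m+2})$ satisfies
\[
\|u_0\|_\infty+\|\nabla u_0-\Xi\|_p\le\zeta\,.
\]
Next, we add the kinks of $T$ and the faces of $\Omega$ to the family of hyperplanes. We choose a cut-off $\chi$ for the enlarged family such that
\[
\sigma\coloneqq\chi\,(D\phi(\Xi)+\lambda G)\in C_c^{r+1}(\Omega)^d\qquad\text{satisfies}\qquad\|\sigma-D\phi(\Xi)-\lambda G\|_q\le\zeta\,.
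\]
We define $f\coloneqq-\theta^{p-1}\operatorname{div}\sigma$, where the deterministic factor $\theta\ge M^{-C}$ is small enough for the derivative bound to hold. On each box between the hyperplanes and the breakpoints of $\chi$, the field $\sigma$ is determined by the value of $\one_A$ and by at most one value of $g$. The value of $\one_A$ depends on at most one conductance. This proves (i).

\textbf{Step III.} By homogeneity, $w^*\coloneqq u^*/\theta-u_0$ minimizes
\[
w\mapsto\int_\Omega\phi(\nabla u_0+\nabla w)-\sigma\cdot(\nabla u_0+\nabla w)\,.
\]
Since $\|\nabla u^*/\theta\|_p^{p-1}\le\|\sigma\|_q$, both $\|\nabla w^*\|_p$ and $\|\nabla w^\circ\|_p$ are at most $M^C$, independently of $\zeta$. Replacing $\nabla u_0$ by $\Xi$ and $\sigma$ by $D\phi(\Xi)+\lambda G$ turns the functional into $\mathcal B(w)-\lambda V_g(\bar w)$ plus a constant. For small $\zeta$, this changes its values at $w^*$ and $w^\circ$ by at most $1$.

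Let $Y\coloneqq\lambda V_g(\bar w^*)$. Then \eqref{eq:test} gives $\mathcal B(w^*)-Y\le C-\frac12M^{c_0}$. For large $M$, it follows that $Y\ge\frac14M^{c_0}$ and $\mathcal B(w^*)\le Y$. By \eqref{eq:flow},
\[
\lambda V_H(\bar w^*)\ge Y-CY^{1/p}-Y^{1/2}\ge2\,.
\]
Finally, $\lambda|V_H(\bar u_0)|\le2\lambda\zeta\le1$ for small $\zeta$. Hence $V_H(\bar u^*)\ge\theta/\lambda\ge M^{-C}$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f$ be the random function of Proposition~\ref{prop:rhs}, and let $n\coloneqq\lfloor Q/3\rfloor$.

\textbf{Step I: An accurate network predicts $H$.} Let $(b,\nu,x)$ be uniform, let $X$ be uniform in the inner core of $(b,0,0,\nu,x)$, and let $X'$ be its translate to the inner core of $(b,1,0,\nu,x)$. Both points have densities bounded by $M^C$. On the event of Lemma~\ref{lem:graph},
\[
\EE\big[H(s_{b,x})(u^*(X)-u^*(X'))\big]=V_H(\bar u^*)\ge M^{-C}\,,
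\]
where the expectation refers only to these choices. Since $\|u^*\|_p\le C$, clipping the difference at a level $B$ changes the left-hand side by at most $M^CB^{1-p}$. We take for $B$ a sufficiently large power of $M$. Then there are $C_1$ and $\eta\in[M^{-C},1]$ such that $\inf_a\|v-u^*-a\|_1\le M^{-C_1}$ implies
\[
\EE\big[H(s_{b,x})\,B^{-1}\clip_B(v(X)-v(X'))\big]\ge\eta\,.
\]
For $U$ uniform in $[-B,B]$, we have $B^{-1}\clip_B(y)=\EE\sign(y-U)$. By averaging, we can fix $U$, $\nu$, $x$ and the position of $X$ relative to its vertex. If $v$ has size at most $n/3$, we obtain a name $x$ and a network $\Psi$ with access to $f$, of size at most $n$ and with input $b$, such that
\begin{equation}\label{eq:predict}
Z\coloneqq2^{-N}\sum_bH(s_{b,x})\sign\Psi(b)\ge\eta\,.
\end{equation}
We show that with probability $1-o(1)$ no such pair $(x,\Psi)$ exists.

\textbf{Step II: Counting.} By Proposition~\ref{prop:rhs}~(i), an architecture and its weights define, for each $b$, a decision tree that computes $\sign\Psi(b)$ with at most $3n\le Q$ probes. We count the resulting families of trees.

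There are at most $\exp(d^Cn^2)$ architectures. Fix one of them. A \emph{branch} consists of an input $b$, a sign for the argument of each ReLU gate, and a box together with an admissible polynomial for each data gate. Here we include the unbounded boxes outside $\Omega$, on which the data gate returns $0$. There are at most $\exp(d^Cn)$ branches. Along a branch, every gate value is a polynomial of degree at most $(Cd)^n$ in the at most $3n$ weights.

Collect, over all branches, the arguments of the ReLU gates, the output, and the differences between the arguments of the data gates and the positions of the hyperplanes. The signs of these $\exp(d^Cn)$ polynomials determine the family of trees. By Proposition~\ref{prop:warren}, there are in total at most $\exp(d^Cn^2)$ pairs consisting of a name $x$ and a family of trees. This collection does not depend on the realization.

\textbf{Step III: A moment bound.} Fix such a pair, and denote the outputs of its trees by $O_b$. Let $k\coloneqq Q^3$, and let $b_1,\dots,b_k$ be independent uniform copies. Then
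\[
\EE(1+Z)^k=\EE\prod_{i=1}^k\big(1+H(s_{b_i,x})\,O_{b_i}\big)\,.
\]
We evaluate the non-negative factors one after the other. After the $i$-th factor, we expose completely the copy $b_i$ and all copies probed so far. The next copy $b_{i+1}$ has already been exposed with probability at most $k(Q+1)2^{-N}$. If it has not, we condition on all other copies and apply Lemma~\ref{lem:probe}. So each factor has conditional expectation at most
\[
1+C/Q+k(Q+1)2^{-N}\le1+\eta/4\,.
\]
Markov's inequality gives
\[
\PP(Z\ge\eta)\le\Big(\frac{1+\eta/4}{1+\eta}\Big)^k\le\exp(-\eta Q^3/4)\,.
\]
Since $d^Cn^2=o(\eta Q^3)$, a union bound excludes \eqref{eq:predict} with probability $1-o(1)$.

We fix a realization for which this exclusion and the event of Lemma~\ref{lem:graph} both hold. As $M^3\sim d$, we have $n/3\ge\exp(d^c)$, and the first estimate follows. The second follows from the first, \eqref{eq:poincare} and \eqref{eq:natural}.
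\end{proof}

\section{Parametric Problems}

We now prove the converse estimate. Let $\Ps\coloneqq[0,1]^{d_\Ps}$, let $1<p^-\le p^+<\infty$, and let $p(\p)\coloneqq p^-+(p^+-p^-)\p_1$. Let $f\in C^0(\Ps\times\overline\Omega)$ be such that each $f(\p,\cdot)$ has vanishing mean, is bounded by $1$ and is $1$-Lipschitz. We denote the corresponding energy by $E_\p$ and its minimizer by $u_\p^*$.

\begin{theorem}[Variable Exponents and Right-Hand Sides]\label{thm:upper}
There is $C=C(p^-,p^+)$ such that for all $d,d_\Ps\in\mathbb N$ and $\varepsilon\in(0,\frac12)$, there exists a network $v$ with access to $f$, of size at most $d^C\exp(C\varepsilon^{-C})$, with
\[
\int_\Ps\big[E_\p(v(\p,\cdot))-E_\p(u_\p^*)\big]\dd\p\le\varepsilon\,.
\]
If $p^-=p^+=2$, then size $C(d/\varepsilon)^C$ suffices.
\end{theorem}

We extend functions on $\overline\Omega$ to $\R^d$ by even reflection, that is, by composition with the folding map $\Pi\colon\R^d\to\overline\Omega$. Integrals become averages over the torus $\R^d/(2\mathbb Z)^d$. For fixed $a\in\R^d$, the map $x\mapsto\Pi(x+a)$ on $[-2,3]^d$ needs $Cd$ gates. Let $Z$ be a standard Gaussian vector and $P_sw(x)\coloneqq\EE\,w(x+\sqrt sZ)$. A \emph{random network} has a fixed architecture and random weights.

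\begin{lemma}[From Expectations to Gradients]\label{lem:convert}
Let $V$ be a random network with access to $f$, of size $n$, with $|V|\le B$ for some $B\ge1$. Let $s,\varepsilon\in(0,1)$ and $w\coloneqq P_s(\EE V)$. Then there is a network $v$ with access to $f$, of size at most $C(dB/(s\varepsilon))^Cn$, with
\[
\int_\Ps\|v(\p,\cdot)-w(\p,\cdot)\|_{W^{1,\infty}(\Omega)}^{p^+}\dd\p\le\varepsilon^{p^+}\,.
\]
\end{lemma}

\begin{proof}
Fix $\p$. The number $L\coloneqq2B/s$ bounds $|\nabla w|$ and the operator norm of $D^2w$. Let $\ell>0$ be so small that $e\coloneqq3L\ell^2d\le1$. Let $U(y)$ be the median of $k$ independent means, each of $\lceil4B^2\ell^{-4}\rceil$ independent copies of $V(\Pi(y+\sqrt sZ))$, where $k$ is odd. The median needs $Ck^2$ gates. For each $y$, the inequalities of Chebyshev and Hoeffding give $\PP(|U(y)-w(y)|>\ell^2)\le\exp(-k/8)$.

For $j=0,\dots,d$, consider the cubical grid with walls at $\ell(\mathbb Z+\frac j{d+1})$ in each coordinate. Let $d_j(x)$ be the distance from $x$ to these walls, and let $\omega\coloneqq\ell/(6(d+1))$. Each coordinate of $x$ is closer than $3\omega$ to the walls of at most one grid. Hence some $j$ has $d_j(x)\ge3\omega$.

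With $Cd/\ell$ gates we realize a continuous map $z_j$ that equals the center of the cell of $x$ whenever $d_j(x)\ge\omega$. Let $\pi$ be piecewise affine with $\pi(\omega)=2B+6$, $\pi(2\omega)=3e$ and $\pi(3\omega)=0$, and constant outside $[\omega,3\omega]$. We define
\[
a_j\coloneqq\clip_{B+1}\Big(U(z_j)+\sum_{i=1}^d\frac{U(z_j+\ell\mathrm e_i)-U(z_j)}\ell\,(x-z_j)_i\Big)\,,\qquad v\coloneqq\min_j\big(a_j+\pi(d_j)\big)\,.
\]
An index with $d_j\le\omega$ never attains the minimum. Thus $\|v-w\|_{W^{1,\infty}}\le CLd/\ell$ for every realization.

Suppose that $|U-w|\le\ell^2$ at all of the at most $(d+1)(C/\ell)^d$ centers involved. On $\{d_j>\omega\}$, Taylor's formula gives $|a_j-w|\le e$ and $|\nabla a_j-\nabla w|\le CL\ell\sqrt d$. Then only indices with $d_j>2\omega$ attain the minimum, and there $|\pi'|\le3e/\omega$. Hence $\|v-w\|_{W^{1,\infty}}\le CL\ell d^2$.

We choose $\ell\coloneqq c\,\varepsilon/(Ld^2)$ and $k$ of order $Cd\log(Ld/\ell)$. This gives $\EE\|v-w\|_{W^{1,\infty}}^{p^+}\le\varepsilon^{p^+}$ for every $\p$. Integrating over $\Ps$ and selecting a realization completes the proof.
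\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We suppress $\p$, since all estimates are uniform in it.

\textbf{ad $p^-=p^+=2$.} Let $V(x)\coloneqq\frac T2f(\Pi(x+\sqrt tZ))$, with $t$ uniform in $(0,T)$. Then $w\coloneqq P_s(\EE V)=\frac12\int_s^{s+T}P_tf\dd t$. Expansion in cosines gives $\|\nabla(w-u^*)\|_2^2\le C(s+e^{-T})$. We take $s\coloneqq c\,\varepsilon$ and $T\coloneqq C\log(1/\varepsilon)$ and apply Lemma~\ref{lem:convert}.

\medskip
\textbf{ad $1<p^-\le p^+<\infty$.} We proceed in three steps.

\textbf{Step I: A monotone iteration.} Let $\psi(t)\coloneqq|t|^p/(p\,\EE|Z_1|^p)$. Then $\phi(a)=\EE\,\psi(a\cdot Z)$ in every dimension. For $0<h\le\lambda\le\frac12$, define $\psi_h$ by $\psi_h''\coloneqq\min\{\psi'',1/h\}$ and $\psi_h(0)=\psi_h'(0)=0$. Fix $\theta\in(0,\frac12]$ with $(2-p^-)(1+\theta)<1$. Since $\psi''-\psi_h''\le h^\theta(\psi'')^{1+\theta}$, we have
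\begin{equation}\label{eq:trunc}
0\le\psi(t)-\psi_h(t)\le Ch^\theta(1+|t|)^C\,.
\end{equation}
With $\partial^hw(x)\coloneqq(w(x+hZ)-w(x))/h$ and $\tau\coloneqq h^3/3$, we set
\begin{align*}
E^h(w)&\coloneqq\int\Big[\EE\,\psi_h(\partial^hw)+\frac\lambda2w^2-fw\Big]\dd x\,,\\
\mathcal Tw&\coloneqq(1-\tau\lambda)\,w+\tau f+\frac{2\tau}h\,\EE\,\psi_h'(\partial^hw)\,.
\end{align*}
Because $\tau\lambda+2\tau/h^3\le1$, the map $\mathcal T$ is order preserving, and $\mathcal T(w+a)=\mathcal Tw+(1-\tau\lambda)a$ for constants $a$. So $\mathcal T$ is a contraction with factor $1-\tau\lambda$ in the supremum norm. Let $B\coloneqq1/\lambda$. Comparison with constants and with translates shows that the iterates $\mathcal T^i0$ and the fixed point $u_h$ are bounded by $B$ and $B$-Lipschitz. They are also even and periodic. By the symmetry of $Z$, the equation $\mathcal Tu_h=u_h$ is the Euler--Lagrange equation of the convex functional $E^h$. Thus $u_h$ minimizes $E^h$ among bounded periodic functions.

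\textbf{Step II: Comparison of energies.} Let $z\coloneqq P_hu_h$. Fourier series give $\|z-u_h\|_2\le B\sqrt h$ and $\|\Delta z\|_2=\|D^2z\|_2\le B/\sqrt h$, where $D^2z$ carries the Frobenius norm. By translation invariance of the measure,
\[
\int\EE\,|\nabla z\cdot Z-\partial^hz|^2\dd x\le h^2\int\EE\,|D^2z[Z,Z]|^2\dd x=h^2\big(2\|D^2z\|_2^2+\|\Delta z\|_2^2\big)\le3B^2h\,.
\]
We combine this with \eqref{eq:trunc} and with $\psi_h(t)\le\psi_h(t')+\psi_h'(t)(t-t')$ for $t=\nabla z\cdot Z$ and $t'=\partial^hz$. By Jensen's inequality, $P_h$ does not increase $\int\EE\,\psi_h(\partial^h\cdot)\dd x$. It follows that
\[
E(z)\le E^h(u_h)+CB^Ch^\theta\,.
\]
Jensen's inequality along segments gives $\int\EE\,\psi(\partial^hw)\dd x\le\int\phi(\nabla w)\dd x$. Since $\|u^*\|_p\le C$, we obtain for $R\ge1$
\[
E^h(u_h)\le E^h(\clip_Ru^*)\le E(u^*)+\lambda R^2+CR^{1-p^-}\,.
\]
We choose successively $R$, $\lambda$ and $h$, each equal to a constant times a power of $\varepsilon$, such that $E(z)-E(u^*)\le\varepsilon/2$.

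\textbf{Step III: Sampling.} For some $k\le Ch^{-5}$, we have $\|\mathcal T^k0-u_h\|_\infty\le h$. Let $m\coloneqq\lceil9^k(B/h)^2\rceil$. The function $(\p_1,t)\mapsto\psi_h'(t)$ is $Ch^{-C}$-Lipschitz on $[0,1]\times[-2B/h,2B/h]$. Its bilinear interpolant $\tilde\psi$ on a sufficiently fine grid has error at most $m^{-1/2}$ and needs at most $(m/h)^C$ gates. We define $V_0\coloneqq0$ and
\[
V_{i+1}(x)\coloneqq\clip_B\bigg((1-\tau\lambda)V_i^{0}(x)+\tau f(x)+\frac{2\tau}{hm}\sum_{j=1}^m\tilde\psi\Big(\frac{V_i^{j}(\Pi(x+hZ^j))-V_i^{0}(x)}h\Big)\bigg)\,,
\]
with independent copies $V_i^{j}$ of $V_i$ and $Z^j$ of $Z$. Let $e_i\coloneqq\sup_x\|V_i(x)-\mathcal T^i0(x)\|_2$. Replacing each $V_i^j$ by $\mathcal T^i0$, and then the empirical mean by the expectation, shows that $e_{i+1}\le3e_i+CBm^{-1/2}$. Hence $\|\EE V_k-u_h\|_\infty\le Ch$, and $w\coloneqq P_h(\EE V_k)$ satisfies $\|w-z\|_{W^{1,\infty}}\le C\sqrt h$. The size of $V_k$ is at most $d\,(Cm)^{k+C}\le d\exp(Ch^{-10})$.

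We apply Lemma~\ref{lem:convert} with $s=h$ and accuracy $\sqrt h$. For $t\coloneqq\|v-z\|_{W^{1,\infty}}$, it holds that $E(v)-E(z)\le CB^{p^+}(t+t^{p^+})$. The integral of this bound over $\Ps$ is at most $CB^{p^+}\sqrt h$. It is at most $\varepsilon/2$ if $h$ was chosen small enough in Step~II.
\end{proof}

\section{Error Decay Rates in High Dimensions}

We finally express both theorems as statements about the Deep Ritz Method. For an architecture with weights $\theta$ and realizations $u_\theta$, let
\[
\mathcal L(\theta)\coloneqq\int_\Ps E_\p(u_\theta(\p,\cdot))\dd\p\,,\qquad\boldsymbol\rho^2(\theta)\coloneqq\int_\Ps\rho_F^2(u_\theta(\p,\cdot),u_\p^*)\dd\p\,,
\]
where $F$ is formed with the exponent $p(\p)$. The optimization error is $\delta(\theta)\coloneqq\mathcal L(\theta)-\inf\mathcal L$.

\begin{corollary}[Dimension-Independent Rates]\label{cor:rates}
In the setting of Theorem~\ref{thm:upper}, the following statements hold:
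\begin{itemize}[font=\upshape\bfseries]
\item[(i)] For every $n\ge Cd^C$, there is an architecture with access to $f$, of size at most $n$, such that for all $\theta$,
\[
\boldsymbol\rho^2(\theta)\le C\,\delta(\theta)+C\cdot\begin{cases}(n/d^C)^{-c}&\text{if }p^-=p^+=2\,,\\ \big(\log(n/d^C)\big)^{-c}&\text{in general}\,.\end{cases}
\]
\item[(ii)] Let $p^-=p^+\neq2$, $r\in\mathbb N$ and $a>0$. Let $\varrho(n)$ decay faster than every power of $1/\log n$. Then for all large $d$, with $n\coloneqq\lfloor\exp(d^c)\rfloor$, there is $f$ in the unit ball of $C^r(\overline\Omega)$ such that every architecture with access to $f$ of size at most $n$ satisfies
\[
\inf_\theta\boldsymbol\rho^2(\theta)>d^a\varrho(n)\,.
\]
\end{itemize}
\end{corollary}

\begin{proof}
\textbf{ad (i).} We take the architecture of Theorem~\ref{thm:upper}. As in the C\'ea lemma of \cite{KZ22}, \eqref{eq:natural} gives $\boldsymbol\rho^2(\theta)\le C(\delta(\theta)+\varepsilon)$. It remains to express $\varepsilon$ in terms of $n$.

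\textbf{ad (ii).} We take $f$ from Theorem~\ref{thm:lower}, independent of $\p$. Then the infimum is at least $d^{-C}$, while $d^a\varrho(n)$ decays faster than every power of $1/d$.
\end{proof}

\begin{remark}[Ordinary Networks]
If $f$ is realized by a network with $n_f$ gates, then substituting it for the data gates turns Theorem~\ref{thm:upper} into a statement about ordinary networks with $\operatorname{ReLU}$ and $\operatorname{ReLU}^2$ neurons, at the cost of a factor $Cn_f$. The right-hand sides of Theorem~\ref{thm:lower} are not claimed to be small networks themselves. That theorem excludes every construction that uses the data through evaluation, even if all remaining weights are fitted to the exact solution. It does not exclude a construction that exploits the internal weights of a data network.
\end{remark}

\begin{remark}[Scope]
The bounds in \eqref{eq:main} determine the form of the rate, but the exponents of the logarithm in the two directions do not match. The smoothness in Theorem~\ref{thm:lower} concerns the data. No higher regularity of $u^*$ is asserted, so the result is consistent with the conditional rates of \cite{KZ22}.
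\end{remark}

\end{document}
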